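\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Sk}{\mathcal S}
\newcommand{\Q}{\mathcal Q}

\title{A converse to the bound on the local-nonglobal minimizers\\
of the generalized trust-region subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly convex quadratic function has at most two local-nonglobal
minimizers on a quadric, in every dimension. We ask which other
hypersurfaces have this property. Firstly, it is proved that the property
characterizes quadrics among connected smooth hypersurfaces with two
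nonzero principal curvatures at some point. Secondly, there is a gap that
grows with the dimension: on every compact connected smooth hypersurface
in $\R^n$, $n\ge3$, other than an ellipsoid, some strictly convex quadratic
function has at least $\max\{3,n-1\}$ strict local-nonglobal minimizers.
Thirdly, an example shows that this number is optimal within a factor of
two. Finally, Mart\'{\i}nez's bound of one local-nonglobal minimizer is
shown to characterize ellipsoids among all convex bodies.
\end{abstract}

\noindent{\bf Mathematics Subject Classification} 90C20, 90C26, 14P05, 53A15

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:P}
(P_M)\qquad \min_{x\in\R^n}\ f(x)=x^TA_0x+2b_0^Tx\quad\mbox{s.t.}\quad x\in M,
\end{equation}
where $M$ is a connected embedded $C^\infty$ hypersurface without boundary.
When the feasible set is a quadric, one obtains the equality-constrained
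generalized trust-region subproblem $(GTRE)$. That problem has very few
local minimizers, which is why global methods for problems with additional
constraints can afford to enumerate them.

In 1994, Mart\'{\i}nez \cite{Mar} proved that a quadratic function has at
most one local-nonglobal minimizer on a ball or a sphere. For a general
quadratic constraint, under joint definiteness assumptions, Taati and
Salahi \cite{TS} obtained the bound $2n+1$, and Wang, Song and Xia
\cite{WSX} reduced it to at most $n$. In 2024, Ai, Zhang and Yuan
\cite{AZY} proved the dimension-free bound two, confirming a conjecture
in \cite{SWLX}. In the jointly positive definite case they reduce $(GTRE)$
to the minimization of a squared distance on a quadric. In this form the
bound makes sense for any hypersurface, and one may ask about its converse.
\begin{quote}
\emph{If every strictly convex quadratic function has at most two
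local-nonglobal minimizers on $M$, must $M$ be a quadric? Can any other
family of smooth hypersurfaces satisfy a bound independent of $n$?}
\end{quote}

We have not found these questions in the literature. Surfaces on which the
distance functions of one fixed Euclidean metric have few minimizers were
studied by Banchoff \cite{Ban}; here the metric varies. Gruber \cite{Gru}
showed that a Baire-typical convex body touches its minimal circumscribed
ellipsoid at exactly $n(n+3)/2$ points, which gives many minimizers on a
\emph{typical} body. The difficulty is to treat \emph{every} hypersurface.
John's theorem \cite{John} always supplies $n+1$ contact points, but they
need not be isolated: for a body of revolution the contact set may consist
of a sphere and a point.

Let $\nu(M)$ be the largest number of principal curvatures that are nonzero
and of the same sign at one point of $M$. Our results are the following.
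\begin{itemize}
\item Suppose that $M$ has two nonzero principal curvatures at some point
and is not an open subset of a quadric. Then $(P_M)$ has at least
$\max\{3,\nu(M)\}$ strict local-nonglobal minimizers for some $A_0\succ0$
and $b_0$ (Theorem \ref{th:main}). So the bound of \cite{AZY} characterizes
quadrics. The curvature assumption cannot be removed.
\item If $M$ is compact and $n\ge3$, the worst-case number of
local-nonglobal minimizers is either one or at least $\max\{3,n-1\}$
(Corollary \ref{cor:compact}).
\item There is a strictly convex compact hypersurface, not an ellipsoid, on
which no quadratic function has more than $2n-1$ strict local minimizers
(Theorem \ref{th:upper}). Thus the linear order is tight. We do not
determine the best constant.
\item With no smoothness assumption, the bound of \cite{Mar} characterizes
ellipsoids among convex bodies (Theorem \ref{th:body}).
\end{itemize}

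The main step concerns quartically regularized cubic polynomials, which are
the subproblems of third-order methods (see \cite{CZ}). We create their
global minimizers one at a time, and show that the process can stop early
only if a critical set contains a variety of minimal degree. Varieties of
minimal degree were connected with nonnegative quadratic forms by
Blekherman, Smith and Velasco \cite{BSV}. Their construction of forms with
prescribed zeros prescribes as many zeros as the codimension, hence one on
a hypersurface. Our differentiation of a moving critical set is in the
spirit of the study of contact loci by Chiantini and Ciliberto \cite{CC}.

Section \ref{sec:basic} collects facts about perturbations and quadrics.
Section \ref{sec:model} treats the quartic model. Section \ref{sec:number}
proves the results listed above.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm, and $D^jF(y)$ is the
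$j$th derivative of $F$ as a symmetric multilinear form. A quadratic
function is a polynomial of degree at most two, and a quadric is the real
zero set of a nonconstant one.

\section{Basic properties of local minimizers and quadrics}\label{sec:basic}

We begin with the two known bounds that will be used.

\begin{lemma}[{\cite{Mar}; \cite[Theorem 3.10]{AZY}}]\label{lem:known}
A quadratic function has at most one local-nonglobal minimizer on a ball or
a sphere. A strictly convex quadratic function has at most two
local-nonglobal minimizers on a quadric.
\end{lemma}

The next notion is a stable substitute for a strict local minimizer.

\begin{definition}
Let $f$ be continuous on a locally compact set $S\subset\R^n$. A nonempty
compact set $K\subset S$ is a \emph{well} of $f$ on $S$ if $f>\min_Kf$ on
the boundary of $K$ relative to $S$.
\end{definition}

Distinct strict local minimizers lie in disjoint wells, and a well remains
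a well under uniformly small perturbations of $f$.

\begin{lemma}\label{lem:well}
{\bf (i)} If $f$ has $N$ disjoint wells on $S$, then for almost every small
$b$ the function $f+b^Tx$ has a strict local minimizer in each of them, and
the $N$ values are distinct.

\noindent{\bf (ii)} Let $\psi\ge0$ be continuous on $S$. If $f$ has $N$
disjoint wells on $S\cap\{\psi=0\}$, then for large $\Lambda$ the function
$f+\Lambda\psi$ has $N$ disjoint wells on $S$, inside any prescribed
neighborhood of the given ones.
\end{lemma}

\begin{proof}
(i) The functions $\varphi_i(b)=\min_{K_i}(f+b^Tx)$ are concave and
Lipschitz, hence differentiable almost everywhere. At a point of
differentiability the minimizer in $K_i$ is unique and equals
$\nabla\varphi_i(b)$. Almost everywhere on $\{\varphi_i=\varphi_j\}$ the two
gradients agree. As $K_i\cap K_j=\emptyset$ for $i\ne j$, this set is null.

(ii) Let $K'$ be the set of minimizers of $f$ in a given well $K$. For small
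$\delta>0$ the set $K_\delta=\{x\in S:\operatorname{dist}(x,K')\le\delta\}$
is compact and $K_\delta\cap\{\psi=0\}\subset K$. On the compact set
$\{x\in S:\operatorname{dist}(x,K')=\delta\}$ one has $f>\min_Kf$ wherever
$\psi=0$. So $f+\Lambda\psi>\min_Kf$ on all of it for large $\Lambda$, and
$K_\delta$ is a well.
\end{proof}

The following lemma is the Maschke--Pick--Berwald theorem
\cite[Theorem II.4.5]{NS}, in a form that allows a degenerate Hessian
(see \cite{NP}). We include a proof.

\begin{lemma}\label{lem:pick}
Let $u$ be smooth on an open ball, with $\operatorname{rank}\nabla^2u\ge2$.
Suppose that at each point $D^2u[v,v]$ divides $D^3u[v,v,v]$ as a
polynomial in $v$. Then some quadratic function vanishes on the graph of
$u$ and has nonzero gradient there.
\end{lemma}

\begin{proof}
Put $h(v)=D^2u[v,v]$ and write $D^3u[v,v,v]=3(a^Tv)h(v)$. The vector field
$a$ is unique and smooth. Let $\beta=Da-aa^T$. One more differentiation
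gives
\[
h(v)\,\beta^Tv=\nabla_vR(v),\qquad
R(v)=\tfrac1{12}D^4u[v,v,v,v]-(a^Tv)^2h(v).
\]
By Euler's identity, $R$ and $\nabla_vR$ both vanish on the complex cone
$h=0$. Since $h$ is squarefree, $R=ch^2/4$ for a smooth function $c$. Hence
$Da=aa^T+c\nabla^2u$. This matrix is symmetric, so $a=-\nabla w/w$ for some
$w>0$, and then $\nabla^2w=-\gamma\nabla^2u$ with $\gamma=cw$. Symmetry of
third derivatives yields $\gamma_ku_{ij}=\gamma_ju_{ik}$, where subscripts
denote partial derivatives. By the rank assumption $\gamma$ is constant.
Thus $w=\lambda-\gamma u$ with $\lambda$ affine, and
\[
D^3(\lambda u-\gamma u^2/2)[v,v,v]=wD^3u[v,v,v]+3(\nabla w^Tv)h(v)=0 .
\]
So $q=\lambda u-\gamma u^2/2$ is quadratic. The function
$\lambda(y)t-\gamma t^2/2-q(y)$ vanishes on the graph $t=u(y)$, where its
$t$-derivative is $w>0$.
\end{proof}

\begin{lemma}\label{lem:point}
Suppose that $M$ has two nonzero principal curvatures at some point and is
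not an open subset of a quadric. Then, in suitable affine coordinates
centered at a point of $M$, it has the local equation
\begin{equation}\label{eq:graph}
t=h(y)+C(y)+O(|y|^4),\qquad y\in\R^{n-1},
\end{equation}
where the quadratic form $h$ has rank at least two and is positive definite
on a subspace of dimension $\nu(M)$, and the cubic form $C$ is not
divisible by $h$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of points with at least two nonzero principal
curvatures, $\nu(M)$ of which have the same sign. It is open and nonempty.
Suppose that the conclusion fails. By Lemma \ref{lem:pick}, near each point
of $\Omega$ the hypersurface is a regular piece of a quadric. Such a piece
is not flat, so its equation is irreducible and is determined by the piece
up to a scalar. Fix one such equation $g=0$, and let $\Omega_0$ consist of
the points of $\Omega$ near which $g|_M=0$. It suffices to show that
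$\Omega_0$ is closed in $M$, for then $M=\Omega_0$ is open in the quadric.

On $\Omega_0$ the second fundamental form is
$\pm\nabla^2g|_{T_xM}/|\nabla g(x)|$. At every regular zero of $g$, the
form $\nabla^2g$ on $\nabla g^\perp$ has one positive and one negative
eigenvalue fewer than the homogenization of $g$. So its inertia does not
depend on the point, and the homogenization has rank at least four. Let
$x\in M$ be a limit point of $\Omega_0$. If $\nabla g(x)=0$, then $g$ is a
quadratic form centered at $x$, of rank at least four. Its restriction to
$T_xM$ is nonzero, so the curvature of $M$ is unbounded near $x$, which is
impossible. Hence $\nabla g(x)\ne0$, and $x\in\Omega$ by continuity. The
local quadric at $x$ shares an open piece with $g=0$, so $x\in\Omega_0$.
\end{proof}

\section{The number of the global minimizers of a quartic model}
\label{sec:model}

In this section $d\ge2$, and $C$ is a fixed cubic form on $\R^d$ that is not
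divisible by $|y|^2$. Let $L=\operatorname{span}\{1,y_1,\dots,y_d,|y|^2\}$,
let $L^2$ be the span of the products of two elements of $L$, and put
\[
\F=C+L^2=\{a|y|^4+C(y)+(b^Ty)|y|^2+q(y)\ :\ a\in\R,\ b\in\R^d,\ \deg q\le2\}.
\]
This affine space is invariant under translations of $y$. The cubic part of
a member of $\F$ is never zero. Hence a nonnegative $F\in\F$ has $a>0$, its
zero set is compact, and
\begin{equation}\label{eq:coercive}
\inf F(y)/(1+|y|^4)>0\quad\mbox{outside any neighborhood of the zero set.}
\end{equation}

Write $\hat y=(1,y,|y|^2)$, so that the elements of $L$ are the linear forms
in $\hat y$. A set $P=\{p_1,\dots,p_k\}$ is called \emph{independent} if the
$\hat p_i$ are linearly independent. In that case there are $\ell_i\in L$
with $\ell_i(p_j)=\delta_{ij}$, and the space
$L_P=\{\ell\in L:\ell|_P=0\}$ has dimension $d+2-k$. If $k\ge2$, then
\begin{equation}\label{eq:inj}
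\ell\mapsto\nabla\ell(p_i)\quad\mbox{is injective on }L_P,
\end{equation}
because an element of $L$ that vanishes at $p_i$ with its gradient is a
multiple of $|y-p_i|^2$.

A zero of a nonnegative function is \emph{nondegenerate} if the Hessian
there is positive definite. Let $\Sk_k$ be the set of nonnegative $F\in\F$
whose zero set $P$ consists of $k$ independent nondegenerate zeros. We
write $H_i=\nabla^2F(p_i)$. Our aim is to prove that $\Sk_k\ne\emptyset$
for some $k\ge d+1$.

\subsection{On adding one minimizer}

\begin{lemma}\label{lem:manifold}
If nonempty, $\Sk_k$ is an analytic submanifold of $\F$, with tangent space
$\{g\in L^2:g|_P=0\}$. Locally the zeros depend analytically on $F$, and
their derivatives along $g$ are $\dot p_i=-H_i^{-1}\nabla g(p_i)$. For
$i\ne j$ the map $F\mapsto p_j-p_i$ is a submersion.
\end{lemma}

\begin{proof}
By the implicit function theorem, the critical points $p_i$ continue
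analytically to nearby members $F'$ of $\F$, with the stated derivatives.
By \eqref{eq:coercive}, $\Sk_k$ is locally defined by the equations
$F'(p_i(F'))=0$. Their differential $g\mapsto(g(p_i))_i$ is onto because
$P$ is independent.

Now take $g=\ell_j\ell$ with $\ell\in L_{\{p_i,p_j\}}$. Then $g|_P=0$,
$\dot p_i=0$ and $\dot p_j=-H_j^{-1}\nabla\ell(p_j)$. Since
$\dim L_{\{p_i,p_j\}}=d$, the last vector is arbitrary by \eqref{eq:inj}.
\end{proof}

\begin{lemma}\label{lem:add}
Let $G\in\F$ be nonnegative with zero set $P\cup Z'$, where $P$ consists of
$k$ independent nondegenerate zeros and $Z'\neq\emptyset$. If some
$\ell\in L_P$ has no zero on $Z'$, then $\Sk_{k+1}\ne\emptyset$.
\end{lemma}

\begin{proof}
The set $Z'$ is compact. Choose a compact neighborhood $K$ of it on which
$|\ell|\ge\delta>0$. For small $g\in L^2$ with $g|_P=0$, the implicit
function theorem gives analytic coefficients $c_i(g)=O(\|g\|^2)$ such that
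\[
G_g=G+g+\sum_ic_i(g)\,\ell_i^2
\]
has a nondegenerate local minimizer of value zero near each $p_i$. By
\eqref{eq:coercive}, $G_g$ is positive at all other points outside $K$.

We first reduce to the case $\ell>0$ on $Z'$. Split $K=K_+\cup K_-$ by the
sign of $\ell$, and assume that $Z'$ meets $K_+$. Take
$g=-\varepsilon\ell+s\ell^2$, where $\varepsilon>0$ is small and
$0\le s\le2\varepsilon/\delta$. On $K_-$ one has
$G_g\ge\varepsilon\delta-O(\varepsilon^2)>0$. The minimum of $G_g$ on $K_+$
is negative for $s=0$ and positive for $s=2\varepsilon/\delta$, so it is
zero for some $s$. For this $s$, the function $G_g$ satisfies the
hypotheses with a slightly perturbed $P$ and $\ell$, and its additional
zeros lie in $K_+$.

So assume that $\ell\ge\delta$ on $K$, and fix $p\in Z'$. By subtracting
multiples of $\ell$ we can arrange that $\ell_i(p)=0$ for all $i$. For
$g=\varepsilon\ell\,|y-p|^2$ we then have $G_g(p)=0$ and
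\[
G_g(y)\ge(\varepsilon\delta-O(\varepsilon^2))\,|y-p|^2\qquad(y\in K).
\]
Thus $p$ is nondegenerate and is the only zero in $K$. The set
$P\cup\{p\}$ is independent because $\ell(p)\ne0$, and independence is an
open condition. Hence $G_g\in\Sk_{k+1}$.
\end{proof}

If $F\in\F$ has $a>0$ and $p$ is a global minimizer, then
$F-F(p)+|y-p|^2\in\Sk_1$. From now on, \emph{$k$ is the largest integer
with $\Sk_k\ne\emptyset$}, and $r=d+2-k$.

\begin{lemma}\label{lem:obstruction}
One has $k\ge2$. For every $F\in\Sk_k$ and $0\ne\ell\in L_P$, there is an
index $i$ such that
\begin{equation}\label{eq:kappa}
\kappa_i(F,\ell):=D^3F(p_i)[v,v,v]-3v^T(\nabla^2\ell)v=0,
\quad\mbox{where } v=H_i^{-1}\nabla\ell(p_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $s\ge0$ be the largest number such that $G=F-s\ell^2\ge0$. Suppose that
all the $p_i$ are nondegenerate zeros of $G$. Then $G$ has further zeros,
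since otherwise $s$ could be increased by \eqref{eq:coercive}. At those
zeros $\ell\ne0$, because $F>0$ there. Lemma \ref{lem:add} now contradicts
the maximality of $k$. So $\nabla^2G(p_i)$ is singular for some $i$. This is
impossible for $k=1$ and $\ell=|y-p_1|^2$; hence $k\ge2$.

The singular matrix $H_i-2s\nabla\ell(p_i)\nabla\ell(p_i)^T$ annihilates
$v$, and $2s\nabla\ell(p_i)^Tv=1$. Since $G\ge0$,
\[
0=D^3G(p_i)[v,v,v]
=D^3F(p_i)[v,v,v]-6s(\nabla\ell(p_i)^Tv)\,v^T(\nabla^2\ell)v
=\kappa_i(F,\ell).\qedhere
\]
\end{proof}

\subsection{On circles of critical points}

Define the homogeneous polynomial
\[
\Delta(y)=\det\begin{bmatrix}T(y)&y\\y^T&0\end{bmatrix},\qquad
T(y)=(y^Ty)\nabla^2C(y)-2C(y)I .
\]
It depends only on $C$. The next lemma shows that two points in general
position never lie on a circle of critical points.

\begin{lemma}\label{lem:circle}
The polynomial $\Delta$ is not identically zero. If $G\in\F$ and $\nabla G$
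vanishes on a circle through two distinct points $p,p'$, then
$\Delta(p'-p)=0$.
\end{lemma}

\begin{proof}
The form $Q=y^Ty$ is squarefree and does not divide $C$. So there is a
complex point with $Q=0$ and $C\ne0$. Near it, $T$ is invertible and
\[
y^TT^{-1}y=-\frac1{2C}\Bigl(Q+\frac{Q\,y^T\nabla^2C(y)\,y}{2C}\Bigr)+O(Q^2)
=-\frac{2Q}{C}+O(Q^2),
\]
where we used $y^T\nabla^2C(y)\,y=6C$. Thus
$\Delta=-\det T\cdot y^TT^{-1}y\not\equiv0$.

Translate the center of the circle to the origin. Let $e,e'$ be an
orthonormal basis of its plane, with $e$ parallel to $p'-p$, and put
$\xi=e+\mathrm ie'$. On the circle $y=\rho(e\cos\theta+e'\sin\theta)$,
\[
0=\nabla G=4a\rho^2y+\nabla C(y)+\rho^2b+2(b^Ty)y+\nabla q(y).
\]
The coefficient of $\exp(-2\mathrm i\theta)$ gives
$\nabla C(\xi)=\lambda\xi$ for a complex number $\lambda$. Hence
$3C(\xi)=\lambda\xi^T\xi=0$. The imaginary part of the first equation and
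the real part of the second read
\[
\nabla^2C(e)e'=(\operatorname{Re}\lambda)e'+(\operatorname{Im}\lambda)e,
\qquad e'^T\nabla^2C(e)e'=2C(e).
\]
So $\operatorname{Re}\lambda=2C(e)$ and
$T(e)e'=(\operatorname{Im}\lambda)e$. As $e^Te'=0$, the matrix defining
$\Delta(e)$ is singular.
\end{proof}

\subsection{On the maximal number of minimizers}

The identity \eqref{eq:kappa} involves only third derivatives. Since it
holds for every $F\in\Sk_k$, it can be integrated to a manifold of critical
points. Below, $L_PL$ denotes the span of the products of an element of
$L_P$ and an element of $L$.

\begin{lemma}\label{lem:Z}
Suppose that $r\ge1$. Then there are $F\in\Sk_k$ with suitably numbered
zeros, $G\in\F$, and a connected $r$-dimensional analytic submanifold $Z$
of $\R^d$ through $p_1$, such that:

{\bf (i)} $\Delta(p_j-p_1)\ne0$ for all $j\ne1$;

{\bf (ii)} $\nabla G=0$ on $Z$;

{\bf (iii)} a basis $z_1,\dots,z_r$ of $L_P$ is a coordinate system on $Z$;

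{\bf (iv)} for all $i\ne j$, some element of $\ell_i\ell_j+L_PL$ vanishes
on $Z$.
\end{lemma}

\begin{proof}
On a small connected open set $O\subset\Sk_k$, choose a basis
$z=(z_1,\dots,z_r)^T$ of $L_P$ that depends analytically on $F$. By Lemma
\ref{lem:obstruction}, the product of the analytic functions
$\kappa_i(F,\eta^Tz)$ vanishes on $O\times\R^r$. So one factor, say
$\kappa_1$, vanishes identically.

\emph{Step 1: a degenerate function associated with $F$.} The Jacobian
$J=Dz(p_1)$ has rank $r$ by \eqref{eq:inj}. Define an analytic map
$\Phi:O\to\F$ by
\[
\Phi(F)=F-z^TBz,\qquad B=\tfrac12(JH_1^{-1}J^T)^{-1}.
\]
The point $p_1$ is critical for $\Phi(F)$. The Hessian there is
$H_1-2J^TBJ$, and its kernel is the $r$-dimensional space
$U=\operatorname{Range}(H_1^{-1}J^T)$. For $v=H_1^{-1}J^T\eta$ one has
$2BJv=\eta$. So $J$ maps $U$ onto $\R^r$, and
$D^3\Phi(F)(p_1)[v,v,v]=\kappa_1(F,\eta^Tz)=0$, the derivative being taken
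in $y$. By polarization,
\begin{equation}\label{eq:cubiczero}
D^3\Phi(F)(p_1)=0\quad\mbox{on }U\times U\times U.
\end{equation}
Let a dot denote the derivative along a tangent vector $g$ of $\Sk_k$. Then
\begin{equation}\label{eq:Phidot}
\dot\Phi=g-z^T\dot Bz-2z^TB\dot z\ \in\ g+L_PL .
\end{equation}
In particular, $\dot\Phi$ vanishes at $p_1$.

\emph{Step 2: directions along which $\Phi$ is stationary.} Take
$g_\eta=-\ell_1\,\eta^Tz$. Lemma \ref{lem:manifold} gives
$\dot p_1=v=H_1^{-1}J^T\eta$, and $\dot p_i=0$ for $i\ne1$. Differentiating
$z(p_i)=0$ shows that $\dot z=-\ell_1Jv+Nz$ for some $r\times r$ matrix $N$.
Since $2BJv=\eta$, the terms containing $\ell_1$ cancel in
\eqref{eq:Phidot}. Hence $\dot\Phi=z^TEz$ for a symmetric matrix $E$.

The Hessian of $\Phi(F)$ at $p_1(F)$ has constant rank on $O$. So its
derivative, as a quadratic form, vanishes on its kernel:
\[
D^3\Phi(F)(p_1)[v,w,w]+2(Jw)^TE(Jw)=0\qquad(w\in U).
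\]
By \eqref{eq:cubiczero}, $E=0$. Thus every $g_\eta$ lies in the kernel of
$d\Phi$.

\emph{Step 3: integration.} The rank of $d\Phi$ is constant on an open dense
subset of $O$. By Lemmas \ref{lem:manifold} and \ref{lem:circle}, (i) also
holds on an open dense subset. Choose $F$ in both sets, and put
$G=\Phi(F)$. By the constant rank theorem, $\Phi^{-1}(G)$ is near $F$ an
analytic manifold with tangent space $\ker d\Phi$, and the image of $d\Phi$
is the same subspace of $L^2$ at all of its points. Take a small connected
$r$-dimensional analytic submanifold of this fiber, tangent at $F$ to
$\{g_\eta:\eta\in\R^r\}$. The map $F'\mapsto p_1(F')$ sends it onto a
manifold $Z$ with $T_{p_1}Z=U$. This gives (iii).

Each point of $Z$ equals $p_1(F')$ for some $F'$ with $\Phi(F')=G$, which
gives (ii). An element of the image of $d\Phi$ at $F$ also belongs to the
image at each such $F'$, so it vanishes on $Z$. Taking $g=\ell_i\ell_j$ in
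\eqref{eq:Phidot} gives (iv).
\end{proof}

We need the classification theorem of del Pezzo and Bertini.

\begin{lemma}[see {\cite[Theorem 1]{EH}}]\label{lem:EH}
An irreducible complex projective variety $X$ of codimension $c$ in its
linear span has degree at least $c+1$. If equality holds, then $X$ is a
linear space, a cone, a smooth quadric hypersurface in its span, a smooth
rational normal scroll, or the Veronese surface in $\mathbb P^5$.
\end{lemma}

\begin{theorem}\label{th:model}
Let $d\ge2$, and let $C$ be a cubic form on $\R^d$ not divisible by $|y|^2$.
Then there is a quadratic function $q$ such that $|y|^4+C(y)+q(y)$ has at
least $\max\{4,d+1\}$ isolated global minimizers.
\end{theorem}

\begin{proof}
It suffices to find a nonnegative $F\in\F$ with that many isolated zeros.
Indeed, a translation removes $b$, and $a^3F(y/a)$ then has the required
form. If $d=2$, then in polar coordinates
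$C=c\rho^3\cos(3\theta+\theta_0)$ modulo a multiple of $|y|^2$, with $c>0$.
The function $\rho^2(\rho^2+c\rho\cos(3\theta+\theta_0)+c^2/4)$ belongs to
$\F$, is nonnegative, and has exactly four zeros. It remains to show that
$k\ge d+1$.

Suppose by contradiction that $r\ge2$, and apply Lemma \ref{lem:Z}. Let $X$
be the Zariski closure of $\{[\hat y]:y\in Z\}$ in
$\mathbb P^{d+1}(\mathbb C)$. It is invariant under conjugation, and it is
irreducible because $Z$ is connected and analytic. By (iii), $\dim X\ge r$.
Moreover, $X$ lies in the quadric
\[
\Q:\quad x_0x_{d+1}=x_1^2+\dots+x_d^2 .
\]
The real points of $\Q$ are the points $[\hat y]$ and
$\infty=[0:\dots:0:1]$, and $\Q$ contains no real line.

\emph{Step 1: $X$ has minimal degree.} Use
$\ell_1,\dots,\ell_k,z_1,\dots,z_r$ as homogeneous coordinates, and let
$\Pi=\{z=0\}$, a linear space of codimension $r$. By (iv), the ideal of the
scheme $X\cap\Pi$ contains all products $\ell_i\ell_j$ with $i\ne j$. On
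$\Pi$ these products generate the ideal of the reduced points $[\hat p_i]$.
Hence $X\cap\Pi$ consists of $m\ge1$ of these points, including
$[\hat p_1]$, and is reduced. It follows that $\dim X=r$, and B\'ezout's
theorem gives $\deg X=m$. The $m$ corresponding forms $\ell_i$ and the $r$
forms $z_1,\dots,z_r$ are linearly independent on $X$, by evaluation at the
$m$ points and by (iii). So $X$ has codimension at least $m-1$ in its span,
and equality holds in Lemma \ref{lem:EH}.

\emph{Step 2: $X$ is a smooth quadric or the Veronese surface.} In every
other case we find a real line in $X$. If $X$ is linear or a cone, its
vertex is a linear space invariant under conjugation. We join a real point
of the vertex to another real point of $X$. If $X$ is a smooth scroll with
$r\ge3$, take the ruling $(r-1)$-plane through a real point. This plane and
its conjugate lie in the tangent $r$-plane at that point, so they meet in a
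real linear space of dimension at least $r-2\ge1$. If $X$ is a smooth
surface scroll of degree at least three, it contains at most one line
besides its rulings. A real point off that line lies on exactly one line of
$X$, which is therefore real.

\emph{Step 3: $X$ contains a circle through two of the zeros.} The plane
spanned by the lifts of three points of $\R^d$ meets the real part of $\Q$
in the lift of the circle through them. If the points are collinear, it
meets it in the lift of their line together with $\infty$.

If $X$ is a quadric, then $m=2$, so $[\hat p_j]\in X$ for some $j\ne1$.
Also $X$ is the intersection of $\Q$ with the span of $X$. Since $r\ge2$,
there is a point of $Z$ not collinear with $p_1,p_j$. The circle through
these three points lifts into $X$.

If $X$ is the Veronese surface, then $m=4$, and any two points of $X$ lie on
exactly one conic in $X$. By uniqueness, the three conics joining
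$[\hat p_1]$ to the other points $[\hat p_j]\in X$ are real. If all three
contained $\infty$, they would coincide, and four independent points would
be coplanar. So one of them avoids $\infty$, and its real points form the
lift of a circle.

In both cases the components of $\nabla G$ are polynomials vanishing on
$Z$, so they vanish at every $y$ with $[\hat y]\in X$. Lemma
\ref{lem:circle} gives $\Delta(p_j-p_1)=0$ for some $j\ne1$, contradicting
(i).
\end{proof}

\section{The number of the local-nonglobal minimizers}\label{sec:number}

\subsection{On smooth hypersurfaces}

Theorem \ref{th:model} will cover the case $\nu(M)\ge2$. For saddle surfaces
the local model is Cayley's ruled cubic.

\begin{lemma}\label{lem:cayley}
Some strictly convex quadratic function has four strict local minimizers on
the surface $t=xy+x^3$ in $\R^3$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ so small that $x^2(x-1)^2+\delta x$ has two strict local
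minimizers; neither of them is $0$. For large $R$ put $\gamma=\delta R^3$,
$c=\sqrt{5\gamma}$, and
\[
f=(t+x)^2+(y+Rx)^2+(2c-1)x^2-2(c+R)t+2cy+\gamma x .
\]
This function is strictly convex. Parametrize the surface by $y=v-x^2$ and
$t=xv$. Then $f=(1+x^2)v^2+2c(1-x)v+x^2(x-R)^2+\gamma x$, and its minimum
over $v$ is $V(x)-c^2$, where
\[
V(x)=x^2(x-R)^2+\gamma\Bigl(x+\frac{10x}{1+x^2}\Bigr).
\]
As $R\to\infty$, uniformly on compact sets,
\[
V(x)/\gamma\to x+\frac{10x}{1+x^2},\qquad
V(Rx)/R^4\to x^2(x-1)^2+\delta x .
\]
The first limit has strict local minimizers at $-(4-\sqrt5)^{1/2}$ and
$(4+\sqrt5)^{1/2}$. So for large $R$ the rational function $V$ has two
strict local minimizers in a fixed bounded interval, and two more with
$|x|$ of order $R$. Each gives a strict local minimizer of $f$ on the
surface.
\end{proof}

\begin{theorem}\label{th:main}
Let $M\subset\R^n$ be a connected smooth hypersurface with two nonzero
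principal curvatures at some point.

\noindent{\bf (i)} If $M$ is an open subset of a quadric, then every
strictly convex quadratic function has at most three strict local
minimizers on $M$.

\noindent{\bf (ii)} Otherwise, some strictly convex quadratic function has
$\max\{4,\nu(M)+1\}$ strict local minimizers on $M$ with distinct values.
In particular, at least $\max\{3,\nu(M)\}$ of them are nonglobal.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:well}(i), four strict local minimizers would yield,
after a linear perturbation, three local-nonglobal minimizers on the
quadric. This contradicts Lemma \ref{lem:known}.

(ii) Put $\nu=\nu(M)$ and use the coordinates \eqref{eq:graph}. It suffices
to find a subspace $E$ containing the $t$-axis, and a strictly convex
quadratic function on $E$ with the required number of disjoint wells on
$M\cap E$. Indeed, we then add $\Lambda|w|^2$, where $w$ denotes
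complementary coordinates, and apply both parts of Lemma \ref{lem:well}.

\emph{Case 1: $\nu\ge2$.} Let $e_1,\dots,e_\nu$ be orthonormal for $h$. The
complex cone $h=0$ is irreducible or is a pair of conjugate hyperplanes.
Since $h$ does not divide the real form $C$, the points with $C\ne0$ are
dense in it. Choose such a point $e_1'+\mathrm ie_2'$ near
$e_1+\mathrm ie_2$. On the span of $e_1',e_2',e_3,\dots,e_\nu$, the form $h$
is positive definite and does not divide $C$. Let $E$ be the sum of this
span and the $t$-axis. In suitable coordinates, $M\cap E$ is locally
\[
t=|y|^2+C(y)+O(|y|^4),\qquad y\in\R^\nu .
\]
Put $y=\varepsilon\eta$ and $t=\varepsilon^2\tau$. On bounded sets of
$\eta$, the equation becomes
$\tau=|\eta|^2+\varepsilon C(\eta)+O(\varepsilon^2)$. Let $q$ be given by
Theorem \ref{th:model} for the form $-C$, and define
\begin{equation}\label{eq:feps}
f_\varepsilon(\eta,\tau)=\frac{|\eta|^2-\tau}{\varepsilon}+\tau^2+q(\eta).
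\end{equation}
For small $\varepsilon>0$ this quadratic function is strictly convex. Its
restriction to $M\cap E$ converges to $|\eta|^4-C(\eta)+q(\eta)$, uniformly
on compact sets. So it has $\max\{4,\nu+1\}$ disjoint wells.

\emph{Case 2: $\nu=1$.} Now $h=\alpha\beta$ for two independent real linear
forms, and $C$ does not vanish identically on, say, $\ker\beta$. Choose
$e_1\in\ker\beta$ with $C(e_1)=1$ and $\alpha(e_1)\ne0$. Then choose
$e_2\in\ker\alpha$ with $\alpha(e_1)\beta(e_2)=1$. Let $E$ be spanned by
$e_1,e_2$ and the $t$-axis. At the point
$\varepsilon\eta_1e_1+\varepsilon^2\eta_2e_2$, equation \eqref{eq:graph}
reads
\[
t/\varepsilon^3=\eta_1\eta_2+\eta_1^3+O(\varepsilon).
\]
For small $\varepsilon$, the function of Lemma \ref{lem:cayley}, in the
variables $(\eta_1,\eta_2,t/\varepsilon^3)$, has four disjoint wells on
$M\cap E$.
\end{proof}

\begin{corollary}\label{cor:compact}
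Let $M\subset\R^n$, $n\ge3$, be a compact connected smooth hypersurface. If
$M$ is an ellipsoid, then $(P_M)$ always has at most one local-nonglobal
minimizer. Otherwise, for some $A_0\succ0$ and $b_0$, it has at least
$\max\{4,n\}$ strict local minimizers, of which at least $\max\{3,n-1\}$
are nonglobal.
\end{corollary}

\begin{proof}
At a point farthest from the origin, all principal curvatures are nonzero
and of one sign. So $\nu(M)=n-1$. A compact hypersurface that is open in a
quadric is a component of it, hence an ellipsoid. Now apply Lemma
\ref{lem:known} and Theorem \ref{th:main}.
\end{proof}

\begin{remark}
If $\nu(M)\ge2$, the same lower bound holds on a closed region bounded by
$M$, on either side, provided nonconvex objectives are allowed. Near the
wells of \eqref{eq:feps} one has $\partial f_\varepsilon/\partial\tau<0$. So
the strict local minimizers on $M$ are also strict local minimizers on the
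region below the graph. For the region above it, reverse the sign of the
first term of \eqref{eq:feps} and apply Theorem \ref{th:model} to $C$.
\end{remark}

\begin{remark}
One nonzero principal curvature is not enough. On the cylinder $x_2=x_1^3$,
minimizing a strictly convex quadratic function over $x_3,\dots,x_n$ leaves
a polynomial of degree six in $x_1$. It has at most three local minimizers.
\end{remark}

The next theorem shows that the order of growth in Corollary
\ref{cor:compact} is {\bf tight}.

\begin{theorem}\label{th:upper}
Let $n\ge3$, $\pi(s)=(1-s^2)(s+4)$, and
\[
M=\{(s,z)\in\R\times\R^{n-1}\ :\ |z|^2=\pi(s),\ |s|\le1\}.
\]
Then $M$ is a smooth compact strictly convex hypersurface and is not an
ellipsoid. Every quadratic function has at most $2n-1$ strict local
minimizers on $M$.
\end{theorem}

\begin{proof}
The first statement holds because $\pi$ is a cubic with simple roots and
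$\pi''<0$ on $[-1,1]$. Since wells persist under perturbation, it suffices
to bound the number of local minimizers of a generic quadratic function.
Put $d=n-1$. After a rotation of $z$, such a function is, up to a constant,
\[
f=\alpha s^2+2\beta s+\sum_{i=1}^d\bigl(a_iz_i^2+2(b_i+c_is)z_i\bigr),
\]
with distinct $a_i$ and nonzero $c_i$. By Sard's theorem we may assume that
its critical points on the smooth complex hypersurface $z^Tz=\pi(s)$ are
nondegenerate, hence finite in number. They satisfy
\[
(a_i+\mu)z_i+b_i+c_is=0,\qquad
\alpha s+\beta+\sum_ic_iz_i-\mu\pi'(s)/2=0 .
\]
If $\mu=-a_i$, the first equations and the constraint determine $(s,z)$ up
to the sign of $z_i$. The last equation then fails for generic $\beta$. So
$D(\mu)=\prod_i(a_i+\mu)$ is nonzero at every critical point. The critical
points thus correspond to the common zeros $(s,\mu)$, with $D\ne0$, of the
polynomials
\begin{align*}
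E_1&=D\cdot\Bigl(\alpha s+\beta-\frac{\mu\pi'(s)}2
-\sum_i\frac{c_i(b_i+c_is)}{a_i+\mu}\Bigr),\\
E_2&=D^2\cdot\Bigl(\sum_i\frac{(b_i+c_is)^2}{(a_i+\mu)^2}-\pi(s)\Bigr).
\end{align*}
No $a_i+\mu$ divides $E_2$, and any other common factor would give
infinitely many critical points. So $E_1$ and $E_2$ are coprime. Their
bidegrees are $(2,d+1)$ and $(3,2d)$. Hence their curves meet in $7d+3$
points of $\mathbb P^1\times\mathbb P^1$, counted with multiplicity.

For each $i$, the point $(-b_i/c_i,-a_i)$ lies on the first curve and is
singular on the second. The point $(\infty,-a_i)$ lies on both. These
points have $D=0$ and account for at least $3d$ intersections. So there are
at most $4d+3=4n-1$ critical points.

If $f|_M$ has $N$ local minimizers, the Morse inequalities give at least
$N-1$ critical points of index one. There is also a maximizer, of index
$n-1\ge2$. Therefore $2N\le4n-1$, that is, $N\le2n-1$.
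\end{proof}

\subsection{On convex bodies}

Growth with the dimension requires some smoothness. A strict local
minimizer on a half-ball is a strict local minimizer on the ball or on the
flat face. By Lemmas \ref{lem:known} and \ref{lem:well}(i), there are at
most four of them in any dimension. Mart\'{\i}nez's exact bound, however,
singles out ellipsoids even among nonsmooth bodies.

\begin{theorem}\label{th:body}
Let $K\subset\R^n$, $n\ge2$, be a compact convex set with nonempty interior.
Every quadratic function has at most one local-nonglobal minimizer on $K$
if and only if $K$ is a solid ellipsoid.
\end{theorem}

\begin{proof}
{\bf ``$\Longleftarrow$''.} This is Lemma \ref{lem:known}.

{\bf ``$\Longrightarrow$''.} Suppose that $K$ is not an ellipsoid, and
normalize its circumscribed ellipsoid of least volume to be the unit ball.
By John's theorem \cite{John}, the contact set $Y=K\cap\{|x|=1\}$ lies in no
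affine hyperplane. By convexity it is not the whole sphere.

Some circle $\Gamma$ through three points of $Y$ is not contained in $Y$.
Otherwise, stereographic projection from a point of $Y$ would map the rest
of $Y$ onto an affine subspace. Then $Y$ would be the whole sphere or would
lie in a hyperplane.

Let $a,b$ be the endpoints of a component of $\Gamma\setminus Y$, and let
$c$ be a third point of $\Gamma\cap Y$. Take an affine function $\alpha$
with $\alpha(a)=\alpha(b)=0<\alpha(c)$. The quadratic function
$\alpha(x)(1-c^Tx)$ is nonnegative on $\Gamma\cap Y$ and vanishes there only
at $a,b,c$. Let $E$ be the plane of $\Gamma$. The quadratic function
$\psi=1-|x|^2+\operatorname{dist}(x,E)^2$ is nonnegative on $K$, with zero
set $\Gamma\cap Y$. Lemma \ref{lem:well} now gives a quadratic function
with three strict local minimizers of distinct values on $K$. At least two
of them are nonglobal.
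\end{proof}

\end{document}
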